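# A Short Convergence Proof for Generative Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the projected power method for principal component analysis with a generative prior. The main theorem of Liu, Liu, Ghosh, Han and Scarlett states that, from a suitable starting point, this method converges exponentially fast to an error of order $\sqrt{k\log(nLr)/m}$. We give a short, self-contained proof of the entire theorem. One spectral norm bound yields a linear inequality between consecutive squared errors, and one induction completes the argument. The same proof lowers the required initial correlation from $2\bar\gamma$ to $\bar\gamma/(1-\bar\gamma)$, where $\bar\gamma$ is the ratio of the second population eigenvalue to the first. An example shows that this threshold cannot be lowered further.

## I. Introduction

Principal component analysis (PCA) estimates the leading eigenvector of a matrix from a noisy copy of it. When there are far fewer samples than dimensions, the empirical eigenvector is inconsistent [2], and prior information is needed. Following Bora et al. [3], one way to supply it is to assume that the signal lies in the range of a Lipschitz generative model $G$.

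For this setting, Liu, Liu, Ghosh, Han and Scarlett [1] proposed the projected power method (PPower), which alternates between multiplying by the observed matrix and projecting onto $\mathrm{Range}(G)$. Their main theorem [1, Theorem 2] bounds its error and its number of iterations. The purpose of the present paper is to prove that theorem more simply. We do not revisit the results of [1] on global optimizers and lower bounds.

### A. Related Work

**Power methods and constrained PCA:** Constrained power iterations were analyzed for sparse vectors in [4] and for convex cones in [5], [6]. The cone analyses use the Moreau decomposition, which is unavailable for $\mathrm{Range}(G)$. We borrow two ideas from the wider PCA literature. Our inequality (7) is a two-vector form of the standard eigengap bound, which appears as the curvature lemma of Vu and Lei [7] and is used in [1] for global optimizers. Bounding the next error by the *maximum* of a contracted error and a noise level follows Hardt and Price [8, Lemma 2.3], who treat the unconstrained noisy power method.

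**Eigenvalue problems with generative models:** The closest work is [1]. From it we keep the comparison of the projected point with the signal, as well as the covering argument, whose use for generative models goes back to [3]. PPower was later applied to misspecified phase retrieval [9] and to quadratic systems [10], in both cases with a rank-one population matrix. The authors of [11] analyze a different iteration for generalized eigenvalue problems. We are not aware of an earlier simplification of [1, Theorem 2] in its full generality.

### B. Contributions

- We prove a single recursion for PPower (Theorem 1), from which every assertion of [1, Theorem 2] follows (Corollary 1). The only outside result used is the volume bound for covering a Euclidean ball.
- The recursion holds under a weaker initialization condition than that of [1], and we show that the new threshold is sharp (Proposition 1).

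### C. Notation

The unit sphere of $\mathbb R^n$ is $\mathcal S^{n-1}$, and $B_2^k(r)$ is the closed ball of radius $r$ about the origin of $\mathbb R^k$. We write $\|\cdot\|$ for both the Euclidean norm and the spectral norm. A $\delta$-net of a set is a subset that comes within distance $\delta$ of each of its points. Logarithms are natural.

## II. Problem Setup

We work in the setting of [1]:

- The observed matrix is $\mathbf V=\bar{\mathbf V}+\mathbf E\in\mathbb R^{n\times n}$, formed from $m$ samples.
- The generative model $G:B_2^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz. We let $\mathcal P_G(\mathbf y)$ be a point of $\mathrm{Range}(G)$ nearest to $\mathbf y$, with ties broken arbitrarily.
- Starting from a unit vector $\mathbf w^{(0)}$, which need not lie in $\mathrm{Range}(G)$, PPower computes
$$\mathbf w^{(t+1)}=\mathcal P_G\big(\mathbf V\mathbf w^{(t)}\big).$$

The target statistical rate is
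$$\varepsilon:=\sqrt{\frac{k\log(nLr)}{m}}.$$
As is implicit in [1], $\log(nLr)$ is bounded away from zero. For definiteness we take $nLr\ge3$; any other lower bound exceeding $1$ changes only the numerical constants.

## III. Data Model

The following are the two assumptions of [1], with their implied constants collected into one constant $C_0\ge1$.

**Assumption 1** (Population matrix). The matrix $\bar{\mathbf V}$ is symmetric, with eigenvalues $\bar\lambda_1>\bar\lambda_2\ge\dots\ge\bar\lambda_n\ge0$ and unit leading eigenvector $\bar{\mathbf x}$.

**Assumption 2** (Perturbation). We have $\|\mathbf E\|\le C_0n/m$. For finite sets $S_1,S_2\subset\mathbb R^n$ with $m\ge C_0\log(|S_1||S_2|)$, every $\mathbf s_1\in S_1$ and $\mathbf s_2\in S_2$ satisfy
$$|\mathbf s_1^T\mathbf E\mathbf s_2|\le C_0\sqrt{\frac{\log(|S_1||S_2|)}{m}}\,\|\mathbf s_1\|\,\|\mathbf s_2\|.\tag{1}$$

**Remark 1.** In random models such as those of [1, Section III], inequality (1) holds with high probability for sets fixed in advance. We use it for only one pair of sets. This pair depends only on $G$ and $\bar{\mathbf x}$, unless the analysis starts from $\mathbf w^{(0)}\notin\mathrm{Range}(G)$, in which case it also depends on $\mathbf w^{(0)}$.

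Throughout, we write
$$g:=\bar\lambda_1-\bar\lambda_2,\qquad \bar\gamma:=\frac{\bar\lambda_2}{\bar\lambda_1},\qquad \kappa:=\frac{\bar\lambda_2}{g}=\frac{\bar\gamma}{1-\bar\gamma}.$$
The correlation and the error at time $t$ are $\alpha_t:=\bar{\mathbf x}^T\mathbf w^{(t)}$ and $d_t:=\|\mathbf w^{(t)}-\bar{\mathbf x}\|$. They are related by $d_t^2=2(1-\alpha_t)$.

## IV. Main Results

The first lemma, proved in Appendix A, describes one step of the method.

**Lemma 1.** *Suppose that Assumption 1 holds and $\bar{\mathbf x}\in\mathrm{Range}(G)$. For any unit vector $\mathbf w$, the point $\mathbf u=\mathcal P_G(\mathbf V\mathbf w)$ satisfies*
$$(\bar{\mathbf x}^T\mathbf w)\,\|\mathbf u-\bar{\mathbf x}\|^2\le\kappa\,\|\mathbf w-\bar{\mathbf x}\|^2+\frac2g(\mathbf u-\bar{\mathbf x})^T\mathbf E\mathbf w.\tag{2}$$

Without noise, (2) is a contraction as soon as $\bar{\mathbf x}^T\mathbf w>\kappa$. The noise term needs to be controlled only when $\mathbf u$ has not yet reached the target accuracy. The second lemma, proved in Appendix B, does this.

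**Lemma 2.** *Suppose that Assumption 2 holds and $m\ge4C_0k\log(nLr)$. Let $\mathcal K\subseteq\mathcal S^{n-1}$ consist of $\mathrm{Range}(G)$ and at most one further point. Then, for all $\mathbf u,\mathbf w\in\mathcal K$ with $\|\mathbf u-\bar{\mathbf x}\|\ge\varepsilon$,*
$$(\mathbf u-\bar{\mathbf x})^T\mathbf E\mathbf w\le6C_0\,\varepsilon\,\|\mathbf u-\bar{\mathbf x}\|.\tag{3}$$

Together, the lemmas give the following theorem, proved in Appendix C.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\bar{\mathbf x}\in\mathrm{Range}(G)$, and set $C_1:=96C_0/\min\{1,\bar\lambda_1\}$. If, for some $t_0\ge0$ and $\nu>0$,*
$$\alpha_{t_0}\ge\kappa+\nu\qquad\text{and}\qquad m\ge\frac{C_1^2}{\nu^2(1-\kappa)}\,k\log(nLr),\tag{4}$$
*then for every $t\ge t_0$,*
$$d_{t+1}\le\max\{\rho\,d_t,\;R\},\qquad\text{where }\ \rho:=\sqrt{\frac{4\kappa}{4\kappa+\nu}},\quad R:=\frac{C_1\varepsilon}{\nu}.\tag{5}$$

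The main theorem of [1] is obtained by iterating (5); see Appendix D.

**Corollary 1** ([1, Theorem 2]). *Suppose that Assumptions 1 and 2 hold, $\bar{\mathbf x}\in\mathrm{Range}(G)$ and $\bar\lambda_1=\Theta(1)$. Let $\alpha_{t_0}=2\bar\gamma+\nu\le1-\tau$ for some $t_0\ge0$ and positive constants $\nu,\tau$, and put $\mu_0:=2\bar\gamma/(2\bar\gamma+\nu)$. If $m\ge C_{\nu,\tau}\,k\log(nLr)$ for a sufficiently large $C_{\nu,\tau}$, then there is a time $T_0=t_0+\Delta_0$ with the following properties:*

1. *For all $t\ge T_0$, with a constant $C$ independent of $\nu$ and $\tau$,*
$$d_t\le\frac{C}{(1-\mu_0)\nu}\sqrt{\frac{k\log(nLr)}{m}}.\tag{6}$$
2. *For a constant $\xi\in(0,1)$, we have $d_{t+1}\le(1-\xi)d_t$ for all $t\in[t_0,T_0)$.*
3. *We have $\Delta_0=O\big(\log\frac{m}{k\log(nLr)}\big)$, and $\Delta_0\le1$ if $\bar\gamma=0$.*

In [1], property 2 is asserted for $\bar\gamma=\Theta(1)$. Our proof gives it for every admissible $\bar\gamma$, with $\xi=\nu/8$, and shows that the factor $1/(1-\mu_0)$ in (6) can be dropped. As in [1], the projections are assumed to be exact.

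Finally, the threshold $\kappa$ in (4) is the best possible. The following statement is proved in Appendix F, and is not needed for the results above.

**Proposition 1.** *Let $n\ge3$, $\bar\lambda_1>\bar\lambda_2>0$ and $0<\alpha<\min\{\kappa,1\}$. There are a matrix $\bar{\mathbf V}$ satisfying Assumption 1 and a $1$-Lipschitz model $G:[-\pi,\pi]\to\mathcal S^{n-1}$ with $\bar{\mathbf x}\in\mathrm{Range}(G)$ such that, for $\mathbf E=\mathbf 0$, PPower has a fixed point $\mathbf w$ with $\bar{\mathbf x}^T\mathbf w=\alpha$.*

## V. Conclusion

The convergence guarantee for PPower follows from an eigengap inequality, one net and one induction. The argument also identifies $\bar\lambda_2/(\bar\lambda_1-\bar\lambda_2)$ as the exact worst-case threshold for the initial correlation.

## Appendix A: Proof of Lemma 1 (One-Step Inequality)

Let $\alpha=\bar{\mathbf x}^T\mathbf w$ and $\beta=\bar{\mathbf x}^T\mathbf u$. Subtracting $g\,\bar{\mathbf x}\bar{\mathbf x}^T$ from $\bar{\mathbf V}$ lowers the top eigenvalue to $\bar\lambda_2$ and leaves the others unchanged. Thus $\|\bar{\mathbf V}-g\,\bar{\mathbf x}\bar{\mathbf x}^T\|=\bar\lambda_2$, and
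$$\mathbf u^T\bar{\mathbf V}\mathbf w\le g\alpha\beta+\bar\lambda_2.\tag{7}$$
Since $\mathbf u$ and $\bar{\mathbf x}$ are unit vectors and $\mathbf u$ is at least as close to $\mathbf V\mathbf w$ as $\bar{\mathbf x}$ is, we have $(\mathbf u-\bar{\mathbf x})^T\mathbf V\mathbf w\ge0$. Substituting (7) and $\bar{\mathbf x}^T\bar{\mathbf V}\mathbf w=(g+\bar\lambda_2)\alpha$ gives
$$0\le\bar\lambda_2(1-\alpha)-g\alpha(1-\beta)+(\mathbf u-\bar{\mathbf x})^T\mathbf E\mathbf w.$$
Multiplying by $2/g$ yields (2), because $2(1-\alpha)=\|\mathbf w-\bar{\mathbf x}\|^2$ and $2(1-\beta)=\|\mathbf u-\bar{\mathbf x}\|^2$. ∎

## Appendix B: Proof of Lemma 2 (Noise Bound)

For every $\delta>0$, the ball $B_2^k(r)$ has a $\delta$-net of size at most $(1+2r/\delta)^k$ [12, Corollary 4.2.13]. Take $\delta=1/(nL)$, apply $G$, and add the extra point of $\mathcal K$ if there is one. This gives a $(1/n)$-net $M$ of $\mathcal K$ with $|M|\le(1+2nLr)^k+1\le(nLr)^{2k}$.

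Let $\tilde{\mathbf u},\tilde{\mathbf w}\in M$ be within $1/n$ of $\mathbf u,\mathbf w$, and let $d=\|\mathbf u-\bar{\mathbf x}\|\le2$. By (1) with $S_1=M-\bar{\mathbf x}$ and $S_2=M$, and by the definition of the spectral norm,
$$(\tilde{\mathbf u}-\bar{\mathbf x})^T\mathbf E\tilde{\mathbf w}\le\min\{2C_0\varepsilon,\|\mathbf E\|\}\Big(d+\frac1n\Big)\le2C_0\varepsilon d+\frac{\|\mathbf E\|}{n}.$$
Therefore,
$$\begin{aligned}(\mathbf u-\bar{\mathbf x})^T\mathbf E\mathbf w&=(\tilde{\mathbf u}-\bar{\mathbf x})^T\mathbf E\tilde{\mathbf w}+(\mathbf u-\tilde{\mathbf u})^T\mathbf E\tilde{\mathbf w}+(\mathbf u-\bar{\mathbf x})^T\mathbf E(\mathbf w-\tilde{\mathbf w})\\&\le2C_0\varepsilon d+\frac{4\|\mathbf E\|}{n}.\end{aligned}$$
Since $\|\mathbf E\|/n\le C_0/m\le C_0\varepsilon^2\le C_0\varepsilon d$, we obtain (3). ∎

## Appendix C: Proof of Theorem 1 (Recursion for PPower)

The first condition in (4) forces $\kappa+\nu\le1$, so $g=\bar\lambda_1/(1+\kappa)\ge\bar\lambda_1/2$ and $R\ge\varepsilon$. The second condition says that $R^2\le1-\kappa$. It also allows us to apply Lemma 2 with $\mathcal K=\mathrm{Range}(G)\cup\{\mathbf w^{(t_0)}\}$, which contains every iterate from time $t_0$ on.

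Suppose that $\alpha_t\ge\kappa+\nu/2$, as holds for $t=t_0$. By induction, it suffices to prove (5) for this $t$ and to show that $\alpha_{t+1}\ge\kappa+\nu/2$.

- If $d_{t+1}\le R$, then (5) holds, and $\alpha_{t+1}\ge1-R^2/2\ge(1+\kappa)/2\ge\kappa+\nu/2$.
- If $d_{t+1}>R$, then Lemmas 1 and 2, together with $12C_0\varepsilon/g\le C_1\varepsilon/4=\nu R/4$, give
$$\Big(\kappa+\frac\nu2\Big)d_{t+1}^2\le\kappa d_t^2+\frac{12C_0\varepsilon}{g}\,d_{t+1}\le\kappa d_t^2+\frac\nu4\,d_{t+1}^2.$$
Hence $d_{t+1}\le\rho d_t\le d_t$, so (5) holds and $\alpha_{t+1}\ge\alpha_t$. ∎

## Appendix D: Proof of Corollary 1 (Main Theorem of [1])

Since $2\bar\gamma<1$, we have $\kappa\le2\bar\gamma\le1-\tau$. Thus (4) holds once $C_{\nu,\tau}\ge C_1^2/(\nu^2\tau)$. Moreover, $4\kappa+\nu\le4$ gives $\rho\le\sqrt{1-\nu/4}\le1-\nu/8$.

Set $C=2C_1$, and let $R'$ be the right-hand side of (6). We use only that $R'\ge2R$. Let $T_0$ be the first time $t\ge t_0$ at which $d_t\le R'$. By (5), the error never exceeds $R'$ again, which is property 1.

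For $t\in[t_0,T_0)$ we have $R<d_t/2$, so (5) gives $d_{t+1}\le(1-\nu/8)d_t$, which is property 2.

Every such $t$ therefore satisfies $2\varepsilon\le R'<d_t\le2e^{-\nu(t-t_0)/8}$. Hence $T_0$ is finite, and
$$\Delta_0\le1+\frac4\nu\log\frac{m}{k\log(nLr)}.$$
If $\bar\gamma=0$, then $\rho=0$, and (5) gives $d_{t_0+1}\le R$. This proves property 3. ∎

## Appendix E: Comparison of Analysis to [1]

Appendices A–D replace the proofs of both Lemma 2 and Theorem 2 of [1]. The covering step is essentially the same. The remaining steps differ as follows:

1. In [1], the matrix is rescaled and both iterates are split into components parallel and orthogonal to $\bar{\mathbf x}$. This produces a cross term $\bar\gamma\sqrt{1-\alpha^2}\sqrt{1-\beta^2}$, which is then relaxed to a product of distances. That relaxation is the source of the threshold $2\bar\gamma$. Inequality (7) replaces all of these steps and gives the sharp threshold.
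2. In [1], a quadratic inequality is solved to obtain a recursion with an additive noise term. Here, either the new error is already at most $R$, or the noise is absorbed into the left-hand side of (2). No quadratic has to be solved, and no noise accumulates over the iterations.
3. In [1], separate inductions handle the times before and after $T_0$. The regimes $\mu_0=0$, $\mu_0=o(1)$ and $\mu_0=\Theta(1)$ then receive separate arguments, one of which sums a geometric series. Here, (5) covers all times and all regimes.

One intermediate estimate of [1] is not recovered. As $\bar\gamma\to0$, the one-step factor in [1, Lemma 2] has order $\bar\gamma$, whereas $\rho$ has order $\sqrt{\bar\gamma}$. This does not affect any assertion of [1, Theorem 2].

## Appendix F: Proof of Proposition 1 (Sharpness of the Threshold)

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Take $\bar{\mathbf V}=\mathrm{Diag}(\bar\lambda_1,\bar\lambda_2,\dots,\bar\lambda_2)$, $\bar{\mathbf x}=\mathbf e_1$ and $\mathbf w=\alpha\mathbf e_1+\sqrt{1-\alpha^2}\,\mathbf e_2$, and define
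$$G(z)=\frac{\mathbf w+\bar{\mathbf x}}2+\frac{\mathbf w-\bar{\mathbf x}}2\cos z+\frac{\|\mathbf w-\bar{\mathbf x}\|}2\,\mathbf e_3\sin z.$$
The vectors $\mathbf w+\bar{\mathbf x}$, $\mathbf w-\bar{\mathbf x}$ and $\mathbf e_3$ are mutually orthogonal. Hence $\|G(z)\|=1$ and $\|G'(z)\|=\|\mathbf w-\bar{\mathbf x}\|/2\le1$. Also, $G(0)=\mathbf w$ and $G(\pi)=\bar{\mathbf x}$.

Projecting $\bar{\mathbf V}\mathbf w$ onto $\mathrm{Range}(G)$ amounts to maximizing $G(z)^T\bar{\mathbf V}\mathbf w$. Up to an additive constant, this function equals
$$\tfrac12(\mathbf w-\bar{\mathbf x})^T\bar{\mathbf V}\mathbf w\,\cos z=\tfrac g2(1-\alpha)(\kappa-\alpha)\cos z.$$
The coefficient of $\cos z$ is positive, so $z=0$ is the unique maximizer, and $\mathcal P_G(\bar{\mathbf V}\mathbf w)=\mathbf w$. ∎
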